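# Oracle efficiency and tail dependence in the partially linear additive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the predictors have a density bounded above and below, an additive component can be estimated as well as if the others were known. We determine what remains of this oracle efficiency without density bounds. The components have Lipschitz derivatives, the predictors have uniform marginals, and the errors are homoscedastic (Gaussian for the lower bounds). Under an angle condition, the oracle smoother can be matched at a point, uniformly over a smoothness ball, if and only if a local tail dependence coefficient vanishes there. If the tails are also regular, the spline-backfitted kernel estimator near the boundary has the oracle's variance multiplied by an explicit factor. No estimator with the same centring and a uniformly normal limit has a smaller variance. For predictors generated by a common factor plus Gaussian noise, a Gaussian factor preserves oracle efficiency and a Laplace factor inflates the variance. A Student factor with $\nu$ degrees of freedom violates the angle condition and, for independent observations, changes the minimax rate at the boundary from $n^{-2/5}$ to $n^{-2\nu/(5\nu+2)}$.

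*Keywords:* Concurvity; Copula; Mellin transform; Minimax rate; Spline-backfitted kernel; Variance inflation factor

## 1. Introduction

Much of the appeal of additive modelling comes from one theorem, proved in many forms: to first order, ignorance of the other components costs nothing. We examine it for the partially linear additive model

$$Y_i=m(\mathbf X_i,\mathbf T_i)+\sigma\varepsilon_i,\qquad m(\mathbf x,\mathbf t)=c_0+\mathbf c^T\mathbf t+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\tag{1}$$

where $d\ge2$, $\mathbf X_i\in[0,1]^d$ and the components are centred.

Stone (1985) obtained the univariate rate for additive components. Estimators that also reproduce the oracle's constants were given by Linton (1997), Mammen et al. (1999), Horowitz and Mammen (2004), Horowitz et al. (2006) and, in high dimension, Gregory et al. (2021). The spline-backfitted kernel (SBK) estimator of Wang and Yang (2007) is of this kind, and Ma and Yang (2011) extended it to (1). These results rest on bounded joint or bivariate densities.

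The closest work to ours is Wahl (2014), who bounds the integrated risk under geometric conditions. With an angle condition alone his bound loses a constant factor, and an additional Hilbert–Schmidt condition removes the loss. Ferrere et al. (2026) study global minimax rates under dependent designs. We know of no necessary and sufficient condition on the design for oracle efficiency, and of no exact efficiency bound when it fails.

Our question comes from the simulation of Ma and Yang (2011). Their predictors are equicorrelated normal variables, transformed to be uniform. With positive correlation the joint density is neither bounded nor bounded away from zero, so the experiment lies outside the theorem it illustrates. Such normal variables are a common factor plus independent noise. Does the theorem cover this design, and would it survive a different law for the factor?

The answer depends on that law, even when the marginals and the latent correlations are held fixed. For independent observations with Gaussian errors we obtain the following.

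| Common factor | Estimation of $m_1$ at an end of $[0,1]$ |
|---|---|
| Gaussian | SBK is oracally efficient |
| Laplace | minimax rate $n^{-2/5}$, but no estimator is oracally efficient |
| Student $t_\nu$ | minimax rate $n^{-2\nu/(5\nu+2)}$ |

The first two rows are instances of general results, which need uniform marginals and an angle condition but no joint density. Theorem 1 characterizes the points at which oracle efficiency is attainable. Theorem 2 gives the exact loss when the tails are regular. Near a corner of the design, the rescaled conditional expectation operators converge to operators that commute with dilations. Unless they vanish, these limits are not compact, so the compactness used in backfitting theory since Breiman and Friedman (1985) is unavailable. The Mellin transform diagonalizes them instead.

Section 2 states the general results and Section 3 treats one-factor designs. Assumptions and proofs are in Appendix A.

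## 2. The SBK estimator without density bounds

We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, $E_n$ for the sample average, and $\|g\|_n^2=E_ng^2$. Fix $L>0$. Let $\mathcal M$ consist of the functions $m$ in (1) such that $|c_0|,\|\mathbf c\|\le L$, $\int_0^1m_\alpha=0$, and each $m_\alpha'$ is bounded by $L$ and $L$-Lipschitz. A limit holds *uniformly* if it holds along every sequence in $\mathcal M$, the law of the predictors and errors being fixed.

Assumptions (A1)–(A7) allow geometrically mixing predictors and homoscedastic martingale difference errors. Assumption (A8) makes the errors Gaussian. Of the law of $\mathbf X$ we require uniform marginals and the angle condition

$$\Big\|\sum_\alpha g_\alpha(X_\alpha)\Big\|^2\ge c_*\sum_\alpha\|g_\alpha\|^2\quad\text{for all centred }g_\alpha\in L^2[0,1],\tag{2}$$

for some $c_*>0$. This excludes concurvity. It follows from two-sided density bounds (Stone, 1985, Lemma 1).

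Let $G$ be the space of functions of the form (1) whose components are linear splines with integral zero and $N\asymp n^{1/4}\log n$ equally spaced knots. Let $\hat m$ be the least squares fit in $G$, and write $g_{-1}=g-g_1$. For a bandwidth $h\asymp n^{-1/5}$ put

$$\kappa_x(u)=K\Big(\frac{u-x}h\Big)\Big/\int_0^1K\Big(\frac{y-x}h\Big)dy .$$

The SBK estimator of $m_1(x)$ and the oracle smoother are

$$\hat m_{\rm SBK}(x)=\frac{E_n\{\kappa_x(X_1)(Y-\hat m_{-1})\}}{E_n\kappa_x(X_1)},\qquad \tilde m_{\rm K}(x)=\frac{E_n\{\kappa_x(X_1)(Y-m_{-1})\}}{E_n\kappa_x(X_1)}.\tag{3}$$

The tuning is that of Ma and Yang (2011). They centre the components by sample means, which has no effect at our order of accuracy.

We take $x$ fixed, or $x=\omega h$ with $\omega\ge0$ fixed. Let $\theta_n=\int_0^1\kappa_xm_1$, which is $m_1(x)$ plus the usual smoothing bias. Uniformly,

$$\sqrt{nh}\,\{\tilde m_{\rm K}(x)-\theta_n\}\xrightarrow{D}\mathrm N(0,v^2),\qquad v^2=\sigma^2\lim h\|\kappa_x\|^2.\tag{4}$$

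An estimator $\check m$ is *oracally efficient at $x$* if $\check m-\tilde m_{\rm K}(x)=o_p(n^{-2/5})$ uniformly. Define

$$\lambda(x,h)=\max_{\beta\ge2}\sup_{y\in[0,1]}\frac{P(|X_1-x|\le h,\ |X_\beta-y|\le h)}h,\qquad\lambda(x)=\limsup_{h\to0}\lambda(x,h).\tag{5}$$

For $x=y=0$ the ratio is the one that defines the lower tail dependence coefficient.

**Theorem 1.** *Fix $x\in[0,1]$ and consider the following statements, in which estimators may depend on the law of the predictors.*

*(i) $\lambda(x)=0$.*

*(ii) Some estimator is oracally efficient at $x$.*

*(iii) Some estimator $\check m$ satisfies $\sqrt{nh}(\check m-\theta_n)\xrightarrow{D}\mathrm N(0,v^2)$ uniformly.*

*Under (A1)–(A7), (i) implies (ii), and (ii) implies (iii). Under (A1)–(A8), all three are equivalent.*

The estimator in (ii) is SBK with the pilot nuisance components smoothed once more, in the spirit of Horowitz et al. (2006). It uses the design law only to choose one bin width. In the following cases the extra step is unnecessary.

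**Proposition 1.** *(i) Assume (A1)–(A7), and let each pair $(X_1,X_\beta)$, $\beta\ge2$, have a density $f_{1\beta}$. Then SBK is oracally efficient at almost every $x$. It is so at every $x$ where the maps $u\mapsto f_{1\beta}(u,\cdot)$ are continuous into $L^1[0,1]$.*

*(ii) Every nonsingular Gaussian copula satisfies (2). For such a design, under (A1)–(A8) with $K(1)=0$, uniformly,*

$$\sup_{x\in[0,1]}|\hat m_{\rm SBK}(x)-\tilde m_{\rm K}(x)|=o_p(n^{-2/5}).$$

Thus the uniform approximation in Theorem 1 of Ma and Yang (2011) does hold for the design they simulate.

To compute the loss under tail dependence, we call the tails *regular* if, for all $\alpha\ne\beta$, as $h\to0$,

$$\tau^h_{\alpha\beta}(u):=P(X_\beta\le h\mid X_\alpha=hu)\,1(hu\le1)\longrightarrow\tau_{\alpha\beta}(u)\quad\text{in }L^2(0,\infty).\tag{6}$$

The limit is a partial derivative of the tail dependence function (see Joe et al., 2010), and $\chi_{\alpha\beta}=\int_0^1\tau_{\alpha\beta}$ is the lower tail dependence coefficient. Let $\phi^\sharp(t)=\int_0^\infty\phi(u)u^{-1/2+it}du$ be the Mellin–Plancherel transform. Define the $d\times d$ matrix $\mathbf M(t)$ by

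$$M_{\alpha\alpha}(t)=1,\qquad M_{\alpha\beta}(t)=(\tfrac12+it)\,\tau_{\alpha\beta}^\sharp(t).$$

**Theorem 2.** *Assume (A1)–(A7) and (6). Let $x=\omega h$, and let $k(u)=K(u-\omega)/\int_0^\infty K(y-\omega)dy$ for $u>0$. For almost every $t$, $\mathbf M(t)$ is Hermitian and $\mathbf M(t)\ge c_*\mathbf I$. Put*

$$\Gamma=\frac{\int_{\mathbb R}|k^\sharp(t)|^2\,[\mathbf M(t)^{-1}]_{11}\,dt}{\int_{\mathbb R}|k^\sharp(t)|^2\,dt}.\tag{7}$$

*(i) Uniformly,*

$$\sqrt{nh}\begin{pmatrix}\tilde m_{\rm K}(x)-\theta_n\\ \hat m_{\rm SBK}(x)-\tilde m_{\rm K}(x)\end{pmatrix}\xrightarrow{D}\mathrm N\big\{\mathbf 0,\ v^2\,\mathrm{diag}(1,\Gamma-1)\big\}.$$

*In particular, SBK has asymptotic variance $\Gamma v^2$.*

*(ii) $\Gamma>1$ if and only if $\chi_{1\beta}>0$ for some $\beta\ge2$.*

*(iii) If (A8) also holds, any estimator with $\sqrt{nh}(\check m-\theta_n)\xrightarrow{D}\mathrm N(0,s^2)$ uniformly has $s^2\ge\Gamma v^2$.*

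The quantity $[\mathbf M(t)^{-1}]_{11}$ is the variance inflation factor of linear regression for the correlation matrix $\mathbf M(t)$, and (7) averages it over frequencies. An interval built on the oracle variance with critical value $z$ covers $\theta_n$ with limiting probability $2\Phi(z/\sqrt\Gamma)-1$. Taking $\omega\ge1$ shows that this undercoverage occurs inside the customary range $[h,1-h]$. Part (iii) compares estimators having the oracle's bias. It does not give the minimax mean squared error for $m_1(x)$.

## 3. One-factor designs

Let $F$ have a symmetric density $f_0$, and let $\xi_1,\dots,\xi_d$ be standard normal, all independent. Put

$$Z_\alpha=F+\xi_\alpha,\qquad X_\alpha=Q(Z_\alpha),\tag{8}$$

where $Q$ is the distribution function of $Z_1$. A normal $F$ gives the copula simulated by Ma and Yang (2011). Krupskii et al. (2018) showed that an exponential tail of $F$ separates tail independence from complete tail dependence, and that it yields the limit of Hüsler and Reiss (1989). We derive the consequences for estimation.

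**Theorem 3.** *In (8), let $f_0$ be log-concave, and put $a=\lim_{z\to\infty}\{-z^{-1}\log f_0(z)\}\in(0,\infty]$. Then (2) and (6) hold, every off-diagonal entry of $\mathbf M(t)$ equals $M(t)=\exp\{-a^2(\tfrac14+t^2)\}$, and*

$$[\mathbf M(t)^{-1}]_{11}=\frac{1-1/d}{1-M(t)}+\frac{1/d}{1+(d-1)M(t)}.\tag{9}$$

*Under (A1)–(A8), SBK is oracally efficient at every fixed $x\in(0,1)$. At $x=0$ and $x=1$ it is oracally efficient if $a=\infty$, and no estimator is if $a<\infty$.*

*For $d=2$, $a<\infty$, the uniform kernel and $0\le\omega\le1$,*

$$\Gamma=E\lceil\xi_1^2/a^2\rceil.\tag{10}$$

For example, a Laplace factor with $\operatorname{corr}(Z_1,Z_2)=2/3$ has $a=1$. Then (10) gives $\Gamma\approx1.66$, and a nominal 95% interval has limiting coverage of about 87%. As $a\to0$, $\Gamma\to\infty$.

For heavier tails the rate itself changes. Consider three cases, each with a scale $b=b_n$.

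| Case | Factor density | $b_n$ |
|---|---|---|
| (a) | log-concave | $n^{-1/5}$ |
| (b) | $f_0(z)\asymp\exp(-c\lvert z\rvert^p)$, with $c>0$, $0<p<1$ | $n^{-1/5}(\log n)^{2(1-p)/(5p)}$ |
| (c) | $f_0(z)\asymp(1+\lvert z\rvert)^{-\nu-1}$, with $\nu>0$ | $n^{-\nu/(5\nu+2)}$ |

Define the weight function

$$W_b(u)=b^{-1}(28-18u/b)1_{[b,2b]}(u)-1_{[b,1-b]}(u)-1_{[b,2b]}(u)-1_{[1-2b,1-b]}(u).$$

Its first term extrapolates linearly to $0$. The others subtract the mean without using the extreme tails.

**Theorem 4.** *Let the observations be i.i.d. with design (8), and assume (A1), (A5) and (A8). In cases (a)–(c), for the given design law,*

$$\inf_{\check m}\sup_{m\in\mathcal M}\big[E\{\check m-m_1(0)\}^2\big]^{1/2}\asymp b_n^2 .$$

*The minimax value of $E\|\check m_1-m_1\|^2$ is at least a constant multiple of $b_n^5$.*

*If also (A6) holds, and $\nu>2$ in case (c), then the spline pilot satisfies $\int W_b\hat m_1-m_1(0)=O_p(b_n^2)$ uniformly.*

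In case (c) the pointwise rate is that of a nonparametric regression in dimension $1+2/\nu$. For $\nu<8/5$ even the integrated rate $n^{-4/5}$ is unattainable. With a Cauchy factor, for instance, the minimax integrated squared error is at least of order $n^{-5/7}$.

## Appendix A

Throughout, $C$ denotes positive constants that do not depend on $n$, $x$ or $m\in\mathcal M$. The assumptions are as follows.

(A1) $m\in\mathcal M$, and $\sigma>0$ is constant.

(A2) The process $(\mathbf X_i,\mathbf T_i)$ is strictly stationary, and its strong mixing coefficients decay geometrically.

(A3) Given $\{\mathbf X_j,\mathbf T_j:j\le i\}$ and $\{\varepsilon_j:j<i\}$, the error $\varepsilon_i$ has mean $0$, variance $1$ and fourth moment at most $C$.

(A4) Each $X_\alpha$ is uniform on $[0,1]$, and (2) holds.

(A5) $E\mathbf T=\mathbf 0$, $\operatorname{cov}(\mathbf T\mid\mathbf X)\ge C^{-1}\mathbf I$ and $E(\|\mathbf T\|^6\mid\mathbf X)\le C$.

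(A6) $N\asymp n^{1/4}\log n$.

(A7) $K$ is a symmetric probability density supported on $[-1,1]$, Lipschitz on $[-1,1]$ and positive on $(-1,1)$. The sequence $n^{1/5}h$ has a finite positive limit.

(A8) The $\varepsilon_i$ are i.i.d. standard normal and independent of the predictor process.

Let $\mathcal H$ be the space of functions $g=\gamma_0+\boldsymbol\gamma^T\mathbf t+\sum g_\alpha(x_\alpha)$ with centred $g_\alpha\in L^2[0,1]$. By (A5), $\gamma_0=Eg$ and $\|\boldsymbol\gamma\|^2\le CE\operatorname{var}(g\mid\mathbf X)$. Hence

$$|\gamma_0|+\|\boldsymbol\gamma\|+\Big\|\sum_\alpha g_\alpha(X_\alpha)\Big\|\le C\|g\|.\tag{A.1}$$

Under (2), also $\sum\|g_\alpha\|\le C\|g\|$.

Let the vector $\mathbf B$ list $1$, $\mathbf t$ and, for each coordinate, an orthonormal basis of the centred splines. A linear spline satisfies $\|g\|_\infty^2\le CN\|g\|^2$, so $\mathbf B^T\mathbf B\le CN+\|\mathbf t\|^2$. Put

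$$\mathbf V=E\mathbf B\mathbf B^T,\qquad\hat{\mathbf V}=E_n\mathbf B\mathbf B^T,\qquad\mathbf e=\sigma E_n(\mathbf B\varepsilon).$$

Under (A4) and (A5), the eigenvalues of $\mathbf V$ lie in $[C^{-1},C]$.

**Lemma A.1.** *Assume (A2). Let $\zeta=\zeta_n(\mathbf X,\mathbf T)$ be a vector whose dimension and third absolute moment are bounded by a fixed power of $n$. Then*

$$E\|E_n\zeta-E\zeta\|^2\le Cn^{-1}\{1+E(\zeta^T\zeta)\log n\}.$$

**Proof.** Bound the covariances at lags up to $C'\log n$ by the Cauchy–Schwarz inequality. At a larger lag $j$, apply Davydov's inequality $|\operatorname{cov}(U,U')|\le C\alpha(j)^{1/3}\|U\|_3\|U'\|_3$ to each coordinate, where $\alpha(j)$ is the mixing coefficient (Bosq, 1998, Chapter 1). These terms have a bounded sum when $C'$ is large. □

In particular, without using (2),

$$\|\hat{\mathbf V}-\mathbf V\|=O_p\big(N\sqrt{\log n/n}\big).\tag{A.2}$$

Let $R$ be either the identity or the orthogonal projection of $L^2[0,1]$ onto the functions that are linear on each of $1/\delta$ equal bins, where $N^{-1}\le\delta=o(h)$. We let $R$ act on each additive component and leave the linear part unchanged. Let $\hat m^R(x)$ be the SBK estimator with $R\hat m_{-1}$ in place of $\hat m_{-1}$. Write $\mathbf B_{-1}$ for $\mathbf B$ with the splines in $x_1$ replaced by zeros, and put

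$$\mu_\beta(y)=E\{\kappa_x(X_1)\mid X_\beta=y\},\qquad\mathbf v_x=E\{\kappa_x(X_1)R\mathbf B_{-1}\},\qquad S(x)=\mathbf v_x^T\mathbf V^{-1}\mathbf e.$$

Each $\mu_\beta$ is a probability density bounded by $C/h$. Bessel's inequality, (A5) and (A3) give

$$\|\mathbf v_x\|^2\le C+\sum_{\beta\ge2}\|R\mu_\beta\|^2\le C/h,\qquad ES(x)^2\le C\|\mathbf v_x\|^2/n.\tag{A.3}$$

**Lemma A.2.** *Under (A1)–(A7), for any sequence $x=x_n$, uniformly, $E_n\kappa_x=1+o_p(1)$ and*

$$\tilde m_{\rm K}(x)-\hat m^R(x)=S(x)/E_n\kappa_x+o_p(n^{-2/5}).$$

*If $K(1)=0$, both remainders are also uniform in $x\in[0,1]$.*

**Proof.** Let $m^*\in G$ have the same linear part as $m$, with the centred linear interpolants of the $m_\alpha$ as components. Then $\|m_\alpha^*-m_\alpha\|_\infty\le CN^{-2}$, and $\hat m-m^*=\hat{\mathbf a}^T\mathbf B$ with

$$\hat{\mathbf a}=\hat{\mathbf V}^{-1}\mathbf e+\hat{\mathbf V}^{-1}E_n\{\mathbf B(m-m^*)\}.$$

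The second term is the coefficient vector of an empirical projection of $m-m^*$, so its norm is $O_p(N^{-2})$. Also $E\|\mathbf e\|^2\le CN/n$. By (A.2) and (A6), $\|\hat{\mathbf a}\|=O_p(\sqrt{N/n})$ and

$$\|\hat{\mathbf a}-\mathbf V^{-1}\mathbf e\|=O_p\big(N^{-2}+N^{3/2}\sqrt{\log n}/n\big)=o_p(n^{-1/2}).\tag{A.4}$$

Put $\mathbf D(x)=E_n(\kappa_xR\mathbf B_{-1})-\mathbf v_x$, whose first coordinate is $E_n\kappa_x-1$. The kernel of the projection is at most $4/\delta$ on the diagonal. By Bessel's inequality, the squared length of $R\mathbf B_{-1}$ is therefore at most $CN+\|\mathbf t\|^2$ for either choice of $R$. Lemma A.1 gives $E\|\mathbf D(x)\|^2\le CN\log n/(nh)$.

If $K(1)=0$, then $\kappa_x(u)$ is Lipschitz in $x$, with derivative bounded by $Ch^{-2}1(|u-x|\le h)$. Hence $E\|\mathbf D'(x)\|^2\le CN\log n/(nh^3)$. The inequality $\sup\|\mathbf D\|^2\le\int\|\mathbf D\|^2+2\int\|\mathbf D\|\|\mathbf D'\|$ then gives

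$$E\sup_x\|\mathbf D(x)\|^2\le CN\log n/(nh^2)\to0.$$

Finally, $\|Rm^*_{-1}-m_{-1}\|_\infty=o(h^2)$, since the projection is bounded in the supremum norm and changes $m_\beta$ by $O(\delta^2)$. Therefore

$$\tilde m_{\rm K}(x)-\hat m^R(x)=\{\mathbf v_x+\mathbf D(x)\}^T\hat{\mathbf a}/E_n\kappa_x+o(h^2).$$

Here $\mathbf D^T\hat{\mathbf a}=O_p\{N\sqrt{\log n}/(nh)\}=o_p(n^{-2/5})$. By (A.3) and (A.4), $\mathbf v_x^T\hat{\mathbf a}=S(x)+o_p\{(nh)^{-1/2}\}$. □

The same bounds give $E_n\hat m_1=O_p(\sqrt{\log n/n})$, which is why centring by sample means is immaterial.

For $\phi_1,\dots,\phi_d\in L^2(\mathbb R)$ and sequences $y_\alpha=y_{\alpha,n}\in[0,1]$, put

$$w_n=h^{-1/2}\sum_\alpha\phi_\alpha\Big(\frac{X_\alpha-y_\alpha}h\Big),\qquad\Delta_n=\int_0^1\kappa_x(u)\,\phi_1\Big(\frac{u-y_1}h\Big)du.\tag{A.5}$$

Both are linear in $(\phi_\alpha)$, and $\|w_n\|+|\Delta_n|\le C\sum\|\phi_\alpha\|$.

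**Lemma A.3.** *Assume (A1)–(A7).*

*(i) The bounded Lipschitz distance between the law of $\sqrt nE_n(w_n\varepsilon)$ and $\mathrm N(0,\|w_n\|^2)$ tends to zero.*

*(ii) If (A8) holds and $\sqrt{nh}(\check m-\theta_n)\xrightarrow{D}\mathrm N(0,s^2)$ uniformly, then $\limsup(\sigma|\Delta_n|-s\|w_n\|)\le0$.*

**Proof.** By the bound following (A.5), we may take the $\phi_\alpha$ smooth with compact support. Passing to subsequences, let $\|w_n\|\to J$ and $\Delta_n\to\Delta$. Since $Ew_n^4\le C/h$, Lemma A.1 gives $E_nw_n^2\to J^2$ in probability. Lyapunov's condition holds because $nh\to\infty$, so the martingale central limit theorem gives (i).

For (ii) we may suppose $\Delta>0$. Since $nh^5\asymp1$, the function $g=\epsilon n^{-1/2}(w_n-Ew_n)$ belongs to $\mathcal M$ for a small fixed $\epsilon>0$. At $m=g$ we have $\sqrt{nh}\,\theta_n\to\epsilon\Delta$, and $n\|g\|_n^2\to\epsilon^2J^2$ in probability. The total variation distance between the laws of the data at $m=0$ and $m=g$ is

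$$E\big[2\Phi\{\sqrt n\|g\|_n/(2\sigma)\}-1\big]\to2\Phi\{\epsilon J/(2\sigma)\}-1.$$

The two probabilities of the event $\{\sqrt{nh}\,\check m>\epsilon\Delta/2\}$ differ in the limit by $2\Phi\{\epsilon\Delta/(2s)\}-1$, read as $1$ if $s=0$. Hence $\sigma\Delta\le sJ$. □

Lemma A.1 also gives $E_n\{\kappa_x(m_1-\theta_n)\}=O_p(n^{-1/2})$, because $|m_1-\theta_n|\le Ch$ on the support of $\kappa_x$. Thus

$$\sqrt{nh}\{\tilde m_{\rm K}(x)-\theta_n\}=\sigma\sqrt nE_n\{h^{1/2}\kappa_x(X_1)\varepsilon\}+o_p(1),\tag{A.6}$$

and (4) follows from Lemma A.3(i).

**Proof of Theorem 1.** Suppose $\lambda(x)=0$. Since $Nh\to\infty$, we can choose the bin width so that $N^{-1}\le\delta=o(h)$ and $h\lambda(x,h)/\delta\to0$. Every bin $I$ satisfies $\int_I\mu_\beta\le C\lambda(x,h)$, so

$$\|R\mu_\beta\|^2\le\frac4\delta\sum_I\Big(\int_I\mu_\beta\Big)^2\le\frac{C\lambda(x,h)}\delta=o(h^{-1}).$$

By (A.3) and Lemma A.2, $\hat m^R(x)$ is oracally efficient. Thus (i) implies (ii). By (4), (ii) implies (iii).

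Now assume (A8) and (iii), and suppose $\lambda(x)>0$. For large $n$, $\kappa_x(u)1_{[0,1]}(u)=h^{-1}k\{(u-x)/h\}$, where $k$ is $K$, or $2K$ restricted to a half-line. In particular $v=\sigma\|k\|$.

The function $h\mapsto h\lambda(x,h)$ is nondecreasing, and consecutive bandwidths have ratio tending to one. Hence there are $\beta\ge2$, points $y_n$ and a subsequence along which

$$P(|X_1-x|\le h,\ |X_\beta-y_n|\le h)\ge h\lambda(x)/2.$$

The part of this event where $|X_1-x|>\{1-\lambda(x)/8\}h$ has probability at most $h\lambda(x)/4$. On the rest, $k\{(X_1-x)/h\}$ is bounded away from zero. So $E\{\kappa_x(X_1)1(|X_\beta-y_n|\le h)\}\ge2\epsilon$ along the subsequence, for some $\epsilon>0$.

In (A.5) take $\phi_1=k$, $y_1=x$, $\phi_\beta=-\epsilon1_{[-1,1]}$, $y_\beta=y_n$, and the other functions zero. Along the subsequence,

$$\Delta_n=\|k\|^2,\qquad\|w_n\|^2\le\|k\|^2-4\epsilon^2+2\epsilon^2.$$

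This contradicts Lemma A.3(ii) with $s=\sigma\|k\|$. □

From now on $R$ is the identity.

**Proof of Proposition 1.** (i) We have $\mu_\beta=\int\kappa_x(u)f_{1\beta}(u,\cdot)du$. This converges in $L^1$ to $f=f_{1\beta}(x,\cdot)$ at every Lebesgue point of the $L^1$-valued map $u\mapsto f_{1\beta}(u,\cdot)$. These include almost every $x$ and every continuity point. Since $h\mu_\beta$ is bounded and tends to zero in measure,

$$h\|\mu_\beta\|^2\le C\|\mu_\beta-f\|_1+\int h\mu_\beta f\to0.$$

Apply (A.3) and Lemma A.2.

(ii) Let $\boldsymbol\Sigma$ be the latent correlation matrix. Condition (2) is known here (Guo and Zhang, 2022). Indeed, let $\mathbf a_j$ collect the $j$th normalized Hermite coefficients of the functions $g_\alpha\circ\Phi$. The left side of (2) is $\sum_{j\ge1}\mathbf a_j^T\boldsymbol\Sigma^{\circ j}\mathbf a_j$, and the Schur product theorem gives $\boldsymbol\Sigma^{\circ j}\ge\lambda_{\min}(\boldsymbol\Sigma)\mathbf I$ for the entrywise powers.

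With $\rho=\Sigma_{1\beta}$, the hypercontractive inequality of Nelson (1973) gives

$$\|\mu_\beta\|^2\le\|\kappa_x\|_{1+\rho^2}^2\le Ch^{-2\rho^2/(1+\rho^2)}.$$

Hence $\sup_x\|\mathbf v_x\|^2\le Ch^{\epsilon-1}$ for some $\epsilon>0$. Given the predictors, and on the event $\|\hat{\mathbf V}\|\le C$, each $S(x)$ is centred normal with variance at most $Ch^\epsilon/(nh)$. Its maximum absolute value over a grid of mesh $1/n$ is thus $O_p[\{h^\epsilon\log n/(nh)\}^{1/2}]=o_p(n^{-2/5})$. Between grid points it changes by at most $Ch^{-2}n^{-1}\|\mathbf e\|=o_p(n^{-2/5})$. Lemma A.2 completes the proof. □

**Proof of Theorem 2.** *The limit operator.* Define the isometry $U_h:L^2[0,1]\to L^2(0,\infty)$ by $U_hg(u)=h^{1/2}g(hu)1(hu\le1)$. Its adjoint is $U_h^*\phi(y)=h^{-1/2}\phi(y/h)$. Let $\Psi_{\alpha\beta}g(y)=E\{g(X_\beta)\mid X_\alpha=y\}$. Let $\mathcal T^h$ be the self-adjoint operator on $L^2(0,\infty)^d$ with blocks $U_h\Psi_{\alpha\beta}U_h^*$.

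Each block is a contraction, and the diagonal blocks tend strongly to the identity. For $\alpha\ne\beta$, $r>0$ and small $h$,

$$\mathcal T^h_{\alpha\beta}1_{(0,r]}=\tau^{rh}_{\alpha\beta}(\cdot/r),$$

which tends to $\tau_{\alpha\beta}(\cdot/r)$ by (6). These indicators span a dense subspace, so $\mathcal T^h$ converges strongly to a bounded self-adjoint operator $\mathcal T$.

The transforms of $1_{(0,r]}$ and $\tau_{\alpha\beta}(\cdot/r)$ are $r^{1/2+it}/(\frac12+it)$ and $r^{1/2+it}\tau_{\alpha\beta}^\sharp(t)$. Thus $(\mathcal T\boldsymbol\phi)^\sharp=\mathbf M\boldsymbol\phi^\sharp$ for step functions, and by density for all $\boldsymbol\phi$.

For any $\boldsymbol\phi$, the function $w_n=\sum_\alpha(U_h^*\phi_\alpha)(X_\alpha)$ has the form (A.5), and

$$\|w_n\|^2=\langle\boldsymbol\phi,\mathcal T^h\boldsymbol\phi\rangle\to\langle\boldsymbol\phi,\mathcal T\boldsymbol\phi\rangle,\qquad\|U_h^*\phi_\alpha\|_1\to0.\tag{A.7}$$

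The second limit is clear for compactly supported $\phi_\alpha$ and extends by density. Centring the summands of $w_n$ is therefore negligible, and (2) yields $\mathcal T\ge c_*I$. This proves the assertion about $\mathbf M$.

*The influence function.* Now fix $\boldsymbol\phi=\mathcal T^{-1}(k,0,\dots,0)$, and note that $h^{1/2}\kappa_x=U_h^*k$ for large $n$. By Plancherel's identity,

$$\|w_n\|^2\to\langle k,\phi_1\rangle=\Gamma\|k\|^2,\qquad E\{w_nh^{1/2}\kappa_x(X_1)\}=\langle(\mathcal T^h\boldsymbol\phi)_1,k\rangle\to\|k\|^2.\tag{A.8}$$

For $g\in\mathcal H$ with $\|g\|\le1$,

$$E(w_ng)=\sum_\alpha\langle(\mathcal T^h\boldsymbol\phi)_\alpha,U_hg_\alpha\rangle+E\{w_n(\gamma_0+\boldsymbol\gamma^T\mathbf T)\}=h^{1/2}\int_0^1\kappa_xg_1+o(1).$$

The remainder is uniform in $g$, by strong convergence, (A.1), (2), (A.7) and the boundedness of $E(\mathbf T\mid\mathbf X)$. Consequently $\psi_n=h^{1/2}\kappa_x(X_1)-w_n$ satisfies

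$$E(\psi_ng)=h^{1/2}E\{\kappa_x(X_1)g_{-1}\}+o(1)$$

uniformly in such $g$. The spline $\psi_n^*=h^{1/2}\mathbf v_x^T\mathbf V^{-1}\mathbf B$ satisfies this identity exactly for $g\in G$. Hence $\psi_n^*$ is within $o(1)$ in $L^2$ of the projection of $\psi_n$ onto $G$.

Moreover, the distance from $\psi_n$ to $G$ tends to zero. To see this, approximate $k$ and the $\phi_\alpha$ by smooth compactly supported functions. After rescaling by $U_h^*$, these have $L^2$ interpolation error $O\{(Nh)^{-2}\}\to0$.

It follows that $\|\psi_n^*-\psi_n\|\to0$. Lemma A.2 and (A3) now give

$$\sqrt{nh}\{\hat m_{\rm SBK}(x)-\tilde m_{\rm K}(x)\}=\sigma\sqrt nE_n\big[\{w_n-h^{1/2}\kappa_x(X_1)\}\varepsilon\big]+o_p(1).$$

Together with (A.6), (A.8), Lemma A.3(i) and the Cramér–Wold device, this proves (i).

*Parts (ii) and (iii).* By the Schur complement formula, $[\mathbf M(t)^{-1}]_{11}\ge1$, with equality exactly when $M_{1\beta}(t)=0$ for all $\beta\ge2$. The function $z\mapsto\int k(u)u^{z-1}du$ is analytic on $\operatorname{Re}z>0$, so $k^\sharp\ne0$ almost everywhere. Thus $\Gamma=1$ if and only if every $\tau_{1\beta}$ vanishes. For $r\ge1$,

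$$\chi_{1\beta}\le\int_0^r\tau_{1\beta}=\lim h^{-1}P(X_1\le rh,\ X_\beta\le h)\le r\chi_{1\beta},$$

which proves (ii). For (iii), apply Lemma A.3(ii) to the present $\boldsymbol\phi$, for which both $\Delta_n$ and $\|w_n\|^2$ tend to $\Gamma\|k\|^2$. □

For the design (8), let $q=Q'$ and $\mathcal E(g)=E\operatorname{var}\{g(X_1)\mid F\}$. Let $\eta(z)$ be $1$, $(1+|z|)^{p-1}$ or $(1+|z|)^{-1}$ in cases (a), (b) and (c) respectively, and put $\eta_u=\eta\{Q^{-1}(u)\}$.

In cases (b) and (c), $f_0(z+y)\le Ce^{C|y|}f_0(z)$, so $q\asymp f_0$. Integration gives $Q(-z)\asymp f_0(z)/\eta(z)$ for $z\ge0$. Hence, for $0<u\le1/2$,

$$q\{Q^{-1}(u)\}\asymp u\eta_u,\qquad\eta_u\asymp\begin{cases}\{\log(1/u)\}^{-(1-p)/p}&\text{in case (b)},\\ u^{1/\nu}&\text{in case (c)}.\end{cases}\tag{A.9}$$

In all three cases $nb^5\eta_b^2\asymp1$.

The next lemma is a weighted form of a known argument that bounds maximal correlation under Gaussian noise by a Poincaré constant; see Klartag and Ordentlich (2025).

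**Lemma A.4.** *In cases (a)–(c), for functions in $L^2[0,1]$,*

$$\sum_\alpha\mathcal E(g_\alpha)\le\Big\|\sum_\alpha g_\alpha(X_\alpha)\Big\|^2,\qquad\inf_{\gamma\in\mathbb R}\int_0^1\eta_u^2\{g(u)-\gamma\}^2du\le C\mathcal E(g).$$

**Proof.** The first inequality follows from conditional independence given $F$.

For the second we may take $g$ bounded. Put $\bar g(y)=Eg\{Q(y+\xi_1)\}$. Then $\bar g'(y)=\operatorname{cov}[\xi_1,g\{Q(y+\xi_1)\}]$, so $E\bar g'(F)^2\le\mathcal E(g)$. We claim that for some $\gamma$,

$$E[\eta(F)^2\{\bar g(F)-\gamma\}^2]\le CE\bar g'(F)^2.$$

In case (a) this is the Poincaré inequality, which holds for every log-concave law on the line (Bobkov, 1999). In the other cases take $\gamma=\bar g(0)$. The weighted Hardy inequality of Muckenhoupt (1972) gives the claim on each half-line, provided that

$$\sup_{z>0}\int_z^\infty\eta^2f_0\int_0^z\frac1{f_0}<\infty.$$

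The two integrals are at most $C\eta(z)f_0(z)$ and $C/\{\eta(z)f_0(z)\}$, so the condition holds.

Since $\eta\le1$, adding the conditional variance gives $E[\eta(F)^2\{g(X_1)-\gamma\}^2]\le C\mathcal E(g)$. It remains to note that $E\{\eta(F)^2\mid Z_1=z\}\ge C^{-1}\eta(z)^2$. This is trivial in case (a). In the other cases it follows by restricting to $|F-z|\le1$ and using $q\asymp f_0$. □

**Proof of Theorem 3.** Lemma A.4 with $\eta=1$ gives (2).

The normal location family has monotone likelihood ratio, so the law of $F$ given $Z_1=z$ increases stochastically with $z$. Hence $\tau^h=\tau^h_{12}$ is nonincreasing. It has integral one, so $\tau^h(u)\le\min(1,1/u)$. Suppose that the concave functions

$$\Lambda_h(u)=\int_0^u\tau^h=h^{-1}P(X_1\le hu,\ X_2\le h)$$

converge pointwise. Then their derivatives converge almost everywhere, and (6) follows by dominated convergence. We now identify their limit.

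Let $a<\infty$, and put $\bar F(z)=P(F\le-z)$. By log-concavity and symmetry, its hazard rate increases to $a$. Thus $\bar F(z+y)/\bar F(z)$ is at most $e^{a|y|}$ and tends to $e^{-ay}$ as $z\to\infty$. Apply dominated convergence to

$$Q(-z-y)=E\bar F(z+y+\xi_1),\qquad P(Z_1\le-z-y,\ Z_2\le-z)=E\bar F\{z+\max(y+\xi_1,\xi_2)\}.$$

With $h=Q(-z)$, $u=e^{-ay}$ and $A_\alpha=\exp(-a\xi_\alpha-a^2/2)$, this gives $Q(-z-y)/h\to u$ and $\Lambda_h(u)\to E\min(uA_1,A_2)$. Hence $\tau_{12}(u)=E\{A_11(uA_1<A_2)\}$, and

$$M(t)=E\big(A_1^{1/2-it}A_2^{1/2+it}\big)=\exp\{-a^2(\tfrac14+t^2)\}.$$

Let $a=\infty$, and put $\bar Z=(Z_1+Z_2)/2$. This variable is symmetric and log-concave with all exponential moments finite, so its hazard rate tends to infinity. Since $Z_1-\bar Z$ is normal and independent of $\bar Z$,

$$\frac{P(Z_1\le-z,\ Z_2\le-z)}{P(Z_1\le-z)}\le C\,\frac{P(\bar Z\le-z)}{P(\bar Z\le-z+1)}\to0.$$

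Thus $\Lambda_h(u)\to0$ for every $u$, and $M=0$.

Formula (9) is the diagonal entry of the inverse of an equicorrelation matrix. The bivariate densities are continuous on $(0,1)^2$, so Scheffé's lemma and Proposition 1(i) cover interior points. Theorem 2 covers $x=0$, and $x=1$ follows by symmetry.

For (10), $|k^\sharp(t)|^2$ is proportional to $(\frac14+t^2)^{-1}$, and (9) equals $\sum_{j\ge0}M(t)^{2j}$. For $y\ge0$,

$$\frac1{2\pi}\int_{\mathbb R}\frac{e^{-y(1/4+t^2)}}{1/4+t^2}\,dt=P(\xi_1^2>y/2),$$

because both sides equal one at $y=0$ and have derivative $-e^{-y/4}/(2\sqrt{\pi y})$. Therefore $\Gamma=\sum_{j\ge0}P(\xi_1^2>ja^2)=E\lceil\xi_1^2/a^2\rceil$. □

**Proof of Theorem 4.** *Lower bounds.* Choose a smooth $\phi$ on $[0,\infty)$ that vanishes on $[1,\infty)$, with $\phi(0)=1$ and $\int\phi=0$. Put $g(u)=\epsilon b^2\phi(u/b)$. For a small fixed $\epsilon$, the function $m=g(x_1)-g(x_2)$ belongs to $\mathcal M$, and $\|m\|^2=2\mathcal E(g)$.

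In case (a), $\mathcal E(g)\le\|g\|^2\le Cb^5$. In cases (b) and (c), the Gaussian Poincaré inequality given $F$, together with (A.9), yields

$$\mathcal E(g)\le E\{g'(X_1)^2q(Z_1)^2\}\le Cb^2\int_0^bu^2\eta_u^2\,du\le Cb^5\eta_b^2.$$

In every case the Kullback–Leibler divergence $n\|m\|^2/(2\sigma^2)$ between the laws at $m$ and at $0$ is bounded. The first components differ by $\epsilon b^2$ at the origin, and by a constant multiple of $b^{5/2}$ in $L^2$. Both lower bounds follow from the two-point method (Tsybakov, 2009, Theorem 2.2).

*Upper bound.* For $g\in\mathcal H$ put $\ell(g)=\int W_bg_1$. We have $\int_1^2(28-18u)du=1$ and $\int_1^2u(28-18u)du=0$. So for $m\in\mathcal M$, the first term of $W_b$ contributes $m_1(0)+O(b^2)$. The other terms contribute $-\int_0^1m_1+O(b^2)$. Thus

$$\ell(m)=m_1(0)+O(b^2).$$

The function $W_b$ has integral zero and is supported on $[b,1-b]$, where $\eta_u\ge\eta_b$. Lemma A.4 and (A.1) therefore give

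$$|\ell(g)|\le C\eta_b^{-1}\|W_b\|\,\|g\|\le C\eta_b^{-1}b^{-1/2}\|g\|\le C\sqrt n\,b^2\|g\|.\tag{A.10}$$

Let $\psi$ represent $\ell$ in the closure of $\mathcal H$. By (A.1), $\psi=\boldsymbol\gamma^T\mathbf T+\psi_0(\mathbf X)$ with $\|\boldsymbol\gamma\|+\|\psi_0\|\le C\|\psi\|$. Then (A5) gives $E(\psi^2Y^2)\le C\|\psi\|^2\le Cnb^4$. Hence $E_n(\psi Y)$ is unbiased for $\ell(m)$ with variance at most $Cb^4$.

*The spline estimator.* Let $H$ be half the knot spacing. Every linear spline $g$ satisfies $\int_0^1g^2\le C\int_H^{1-H}g^2$. A centred function satisfies $\|g\|\le\|g-\gamma\|$ for all $\gamma$. Lemma A.4 and (A.1) thus give $\mathbf V\ge C^{-1}\eta_H^2\mathbf I$.

In cases (a) and (b), and in case (c) with $\nu>2$, we have $N\sqrt{\log n/n}=o(\eta_H^2)$. By (A.2), with probability tending to one, $\|g\|\le2\|g\|_n$ for all $g\in G$. On that event (A.10) provides $\hat\psi\in G$, depending on the data only through the predictors, such that $\ell(g)=E_n(\hat\psi g)$ on $G$ and $\|\hat\psi\|_n\le C\sqrt n\,b^2$. With $m^*$ as in the proof of Lemma A.2, the normal equations give

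$$\ell(\hat m)-\ell(m^*)=E_n\{\hat\psi(m-m^*)\}+\sigma E_n(\hat\psi\varepsilon).$$

The first term is at most $C\sqrt n\,b^2N^{-2}=o(b^2)$ in absolute value. The second has conditional mean zero and conditional variance at most $Cb^4$. Finally, $|\ell(m^*)-\ell(m)|\le CN^{-2}=o(b^2)$. □
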